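\documentclass{article}

\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{amsfonts,amsmath,amssymb,amsthm,mathtools}

\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{xmp}{Example}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
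\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\fr}{frac}

\title{\bf{Neural networks with quantized biases: \\ the sharp limit of accuracy}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Leonardi and Spallanzani proved that networks with ternary weights, Heaviside activations and real biases approximate Lipschitz functions uniformly.
We determine how far their theorem extends when the biases are quantized too, on a grid of step $\delta$.
First, we observe that the best uniform error for $\Lambda$-Lipschitz functions of $n$ variables becomes exactly $\Lambda\delta/2$, however large or deep the network may be.
Then, we show that if a fraction $e^{-\gamma n}$ of the inputs can be discarded, for any fixed $\gamma \geq 3$, the best error drops to $\Lambda\delta\, n\, 3^{-n}$, with upper and lower bounds that match up to a constant.
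This accuracy is attained by three-layer networks that obey the original size estimate, with the tolerance divided by a constant.
For a general symmetric set of $K$ integer weight levels, $3^{-n}$ becomes $K^{-n}$.
The main tool is a Poisson-type bound on the moments, of order proportional to $n$, of the number of solutions to a random subset sum problem modulo one.
\end{abstract}
\bigskip

\section{Introduction}
\label{sec:intro}

Quantized neural networks (QNNs) save memory and energy by taking their weights and activations from small finite sets \cite{Hubara}.
Leonardi and Spallanzani \cite[Theorem~3.2]{LS} (see also \cite{ANA}) showed that this restriction is compatible with universal approximation.
Every $\Lambda$-Lipschitz function on $[0,S]^{n}$ is within uniform distance $\eps$ of a three-layer network whose hidden layers have weights in $\{-1,0,1\}$ and Heaviside activations, and which has at most
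\begin{equation}\label{eq:original_size}
    (2n+2) \left\lceil \frac{\Lambda \sqrt{n}\, S}{\eps} \right\rceil^{n}
\end{equation}
neurons.
The biases of these networks are real numbers, an exemption justified in \cite[Section~2.2]{LS} by their low cost in hardware.
All the spatial resolution of the construction comes from them: they run through a grid of step about $\eps/(\Lambda\sqrt{n})$.

We ask to what extent the exemption is needed.
Suppose that the biases are fixed-point numbers, that is, multiples of a given $\delta > 0$.
The first layer can then use only finitely many hyperplanes meeting the domain, and the network is constant on each cell that they cut out.
Hence there is an accuracy that no increase in width or depth can improve.
For ternary weights and in the uniform norm, this limit is $\Lambda\delta/2$, as one may expect.
However, it is caused by a very small set of inputs.
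Our main result is that, outside an exponentially small part of the domain, the limit for weights with $K$ levels is
\begin{equation}\label{eq:floor}
    \eps \asymp \Lambda\, \delta\, n\, K^{-n} \,.
\end{equation}
Above this value the theorem of \cite{LS} survives, together with \eqref{eq:original_size} up to a constant factor in $\eps$.
Below it, the theorem fails even for a linear target.
In other words, each input coordinate is worth $\log_{2} K$ bits of precision in the biases.
On the unit cube, ternary weights and \emph{integer} biases already give accuracy of order $n 3^{-n}$.

The worst-case resolution of threshold networks with bounded integer parameters was studied by Draghici \cite{Draghici}, who related the range of the parameters to the least distance between points to be separated.
Our statement on the uniform norm is an elementary result of that kind.
The piecewise constant structure of Heaviside networks and the bottleneck formed by their first layer are analysed, for real parameters, in \cite{Khalife, Kong}.
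For continuous activations the situation is different, because depth can make up for precision \cite{Gunturk, Ou}.
We know of no earlier determination of the accuracy at typical inputs for Heaviside networks with quantized weights and biases.

The closest geometric results come from quantized sensing.
If $m$ random linear measurements are rounded with step $\delta$ after the addition of independent random offsets, the resulting cells have diameter of order $\delta n/m$, up to logarithmic factors \cite{Jacques, Powell}.
These offsets play the role of real biases.
Without them, discrete measurement vectors are known to be problematic: for one-bit measurements of a unit vector $\x$, the error bound of Ai, Lapanowski, Plan and Vershynin \cite{Ai} contains a term $\|\x\|_{\infty}^{1/4} \geq n^{-1/8}$ that does not decrease with $m$.
In our model, we show that the law $\delta n/m$ holds for typical inputs with no offsets and no logarithms, until the supply of $K^{n}$ weight vectors is exhausted.

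The proof requires control of the $K^{n}$ sums $\ip{\w}{\x}$ modulo $\delta$, which depend on only $n$ random numbers.
It is well known that random subset sums have spacing roughly $K^{-n}$ \cite{KKLO, BCP, Chen}, and Lueker \cite{Lueker} obtained exponentially small failure probabilities at a coarser scale.
To bound a cell in all directions at once, we need failure probability $e^{-\gamma n}$, with $\gamma$ as large as we wish, at the scale $nK^{-n}$.
We obtain it from moments of order proportional to $n$.
We sort the terms by rank, as Rogers did for random lattices \cite{Rogers}, and estimate them through a high-moment version of Odlyzko's theorem on the span of random sign vectors \cite{Odlyzko}.

\bigskip
The remaining sections have the following content.
\begin{itemize}
    \item Section~\ref{sec:notation} defines the networks and their cells.
    \item Section~\ref{sec:lower} computes the best uniform error and proves the lower bound in \eqref{eq:floor} (Theorem~\ref{th:lower}).
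        Example~\ref{xmp:corner} shows that the discarded set cannot be made arbitrarily small.
    \item Section~\ref{sec:moments} proves the moment estimate (Theorem~\ref{th:moments}).
    \item Section~\ref{sec:upper} constructs networks that attain \eqref{eq:floor} (Theorem~\ref{th:upper}).
        Corollary~\ref{cor:main} collects the two-sided estimates, and Corollary~\ref{cor:Lp} shows that \eqref{eq:floor} is also the best $L^{p}$ error for vector-valued maps, for $p$ up to order $\ln n$.
\end{itemize}

\section{Notation and definitions}
\label{sec:notation}

\subsection{Networks with quantized biases}
We fix a finite \textbf{quantization set} $Q \subset \Z$ with $Q = -Q$, and put
\begin{equation*}
    K \coloneqq |Q| \geq 2 \,, \qquad M \coloneqq \max Q \,, \qquad Q^{n}_{*} \coloneqq Q^{n} \setminus \{\mathbf{0}\} \,.
\end{equation*}
This covers binary, ternary and signed power-of-two weights.
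The letters $c, C$ denote positive constants that depend only on $Q$ and may change from line to line.
The norm $\|\cdot\|$ is Euclidean, $\be_{1}, \be_{2}, \dots$ are the coordinate vectors, and $\fr(s) \coloneqq s - \lfloor s \rfloor$.
We recall that a ball $B_{R} \subset \R^{n}$ of radius $R$ satisfies
\begin{equation}\label{eq:ball}
    \vol(B_{R}) \leq \big( R \sqrt{2\pi e/n} \big)^{n} \,.
\end{equation}

Let $0 < \delta \leq 1$, and let $S$ be a positive multiple of $\delta$.
The input space is $X^{0} \coloneqq [0,S]^{n}$, with its uniform probability measure $\nu$.
As in \cite{LS}, the Heaviside functions $H^{+}$ and $H^{-}$ are the characteristic functions of $[0,\infty)$ and $(0,\infty)$.

\begin{dfn}
A layer map is \textbf{$(Q,\delta)$-quantized} if each of its components has the form $\y \mapsto H^{\pm}(\ip{\w}{\y} + b)$, where $\w$ has entries in $Q$ and $b \in \delta\Z$.
A \textbf{$(Q,\delta)$-network} is a composition of one or more such layer maps, followed by an affine map with real coefficients.
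\end{dfn}

Our lower bounds use only the form of the first layer, so they remain valid if the other layers are replaced by an arbitrary function.

The substitution $\x \mapsto \x/\delta$ makes the biases of the first layer integers, replaces $S$ and $\Lambda$ by $S/\delta$ and $\Lambda\delta$, and leaves the other layers unchanged.
We state the approximation results in the original units, and use the new units in all the lemmas and proofs.
Thus $X^{0}$ will be a union of $S^{n}$ unit cubes.

\subsection{Cells}
For a finite set $G \subset \Z^{n} \setminus \{\mathbf{0}\}$, the \textbf{$G$-code} of a point $\x$ is the vector $(\lfloor \ip{\w}{\x} \rfloor)_{\w \in G}$.
A \textbf{$G$-cell} is a non-empty set of the form
\begin{equation*}
    \{ \x \in \R^{n} \,:\, z_{\w} < \ip{\w}{\x} < z_{\w} + 1 \text{ for all } \w \in G \} \,, \qquad z_{\w} \in \Z \,.
\end{equation*}
The $G$-cells are open, convex and disjoint.
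They cover $\R^{n}$ up to a null set, and integer translations permute them.
Every $(Q,\delta)$-network is constant on each $Q^{n}_{*}$-cell.
The following converse is standard (compare \cite{Khalife} and \cite[Lemma~3.1]{LS}).

\begin{lem}\label{th:realisation}
Let $G \subseteq Q^{n}_{*}$.
Select $V$ of the $G$-codes that occur in $X^{0}$, and assign an output to each.
There is a three-layer $(Q,\delta)$-network, with $|G|(2nMS+1)$ neurons in the first layer and $V$ in the second, that returns the assigned output at every point of $X^{0}$ having a selected code.
Only the last layer depends on the outputs.
\end{lem}
\begin{proof}
The first layer consists of the neurons $H^{+}(\ip{\w}{\x} + b)$ with $\w \in G$, $b \in \Z$ and $|b| \leq nMS$.
Its output $\y$ and the code of $\x$ determine each other.
Let $\y^{*}$ correspond to a selected code, and let $a$ be the number of its ones.
Then $\sum_{j} M(2y^{*}_{j} - 1) y_{j} = Ma - M \|\y - \y^{*}\|_{1}$.
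A neuron with these weights, activation $H^{+}$ and any admissible bias in $[-Ma, -Ma+1)$ is therefore active exactly when $\y = \y^{*}$.
Such a bias exists because $\delta \leq 1$.
The last layer multiplies this neuron by the assigned output.
\end{proof}

\section{Quantized biases limit the accuracy of QNNs}
\label{sec:lower}

We begin with the uniform norm.

\begin{prp}\label{th:uniform}
As $f$ ranges over the real $\Lambda$-Lipschitz functions on $X^{0}$ and $\Phi$ over the $(Q,\delta)$-networks,
\begin{equation*}
    \sup_{f} \, \inf_{\Phi} \, \sup_{\x \in X^{0}} |\Phi(\x) - f(\x)| = \frac{\Lambda\delta}{2M} \,.
\end{equation*}
\end{prp}
\begin{proof}
If $\x$ and $\y$ have the same $Q^{n}_{*}$-code, then $\ip{\w}{\x - \y} < 1$ for every $\w \in \{-M,M\}^{n}$, that is,
\begin{equation}\label{eq:trivial_diameter}
    \|\x - \y\| \leq \|\x - \y\|_{1} < 1/M \,.
\end{equation}
The upper bound follows from Lemma~\ref{th:realisation}, if we assign to each code the mean of the supremum and the infimum of $f$ on the points with that code.
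Conversely, every neuron of the first layer is constant on the segment $\{ s\be_{1} : 0 < s < 1/M \}$, on which $f(\x) = \Lambda x_{1}$ has oscillation $\Lambda/M$.
\end{proof}

To treat typical inputs we count the cells.
The next lemma is a form of the usual count for toric arrangements (see \cite{ERS}).

\begin{lem}\label{th:count}
If $G \subseteq Q^{n}_{*}$, at most $\big( eM(|G|+n)/\sqrt{n} \big)^{n}$ of the $G$-cells meet $(0,1)^{n}$.
\end{lem}
\begin{proof}
Mark one point of $(0,1)^{n}$ in each of these cells.
Put $G' \coloneqq G \cup \{\be_{1}, \dots, \be_{n}\}$, and consider the hyperplanes $\ip{\w}{\x} \in \tau_{\w} + \Z$ for $\w \in G'$.
Here $\tau_{\be_{i}} = 0$, and the other shifts are chosen so that, together with $1$, they are linearly independent over the rationals.
If the shifts are small enough, the marked points lie in distinct regions of the new arrangement, and each region is contained in a unit cube.

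Hyperplanes through a common point have linearly independent normals.
Indeed, a non-trivial integer relation $\sum a_{\w} \w = \mathbf{0}$ among the normals would give $\sum a_{\w} \tau_{\w} \in \Z$, which we have excluded.
So each vertex lies on exactly $n$ hyperplanes.
A generic linear functional has a unique minimum point on the closure of each region, and a given vertex is the minimum point of at most one of its $2^{n}$ adjacent regions.
Hence the number of regions modulo $\Z^{n}$ is at most the number of vertices modulo $\Z^{n}$.
Each $n$-element subset of $G'$ contributes as many vertices as the absolute value of its determinant.
By Hadamard's inequality, the total is at most $\binom{|G|+n}{n} (M\sqrt{n})^{n}$, which implies the claim.
\end{proof}

\begin{thm}[Lower bound]\label{th:lower}
There is a linear $\Lambda$-Lipschitz function $f : X^{0} \to \R$ such that every $(Q,\delta)$-network $\Phi$, of any size and depth, satisfies
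\begin{equation*}
    \nu\left( |\Phi - f| > \frac{\Lambda\delta\, n K^{-n}}{400 M} \right) \geq 4^{-n-1} \,.
\end{equation*}
\end{thm}
\begin{proof}
We call \emph{pieces} the non-empty intersections of the $Q^{n}_{*}$-cells with $(0,1)^{n}$.
By Lemma~\ref{th:count}, their number $V$ is at most $(2eMK^{n}/\sqrt{n})^{n}$.
Since $4e\sqrt{2\pi e} < 45$, inequality \eqref{eq:ball} gives
\begin{equation}\label{eq:radius}
    V \vol(B_{R}) \leq \frac{1}{2} \,, \qquad \text{where } R \coloneqq \frac{nK^{-n}}{45M} \,.
\end{equation}
Thus the pieces $P$ with $\vol(P) \geq \vol(B_{R})$ have total volume at least $1/2$.

Let $P$ be one of them.
Its width $\omega_{P}(\bu)$ in the direction of a unit vector $\bu$ is the support function of the symmetric convex body $D \coloneqq \overline{P} - \overline{P}$.
The Blaschke--Santal\'{o} inequality \cite{Schneider} states that the polar body $D^{\circ}$ satisfies $\vol(D) \vol(D^{\circ}) \leq \vol(B_{1})^{2}$.
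For $\bu$ uniform on the sphere, integration in polar coordinates gives
\begin{equation*}
    \E\big[ \omega_{P}(\bu)^{-n} \big] = \frac{\vol(D^{\circ})}{\vol(B_{1})} \leq \frac{\vol(B_{1})}{\vol(P)} \leq R^{-n} \,.
\end{equation*}
So $\omega_{P}(\bu) > R/2$ with probability at least $1/2$.
By Fubini's theorem, we can fix $\bu$ such that the pieces with $\omega_{P}(\bu) > R/2$ have total volume at least $1/4$.
We set $f(\x) \coloneqq \Lambda \ip{\bu}{\x}$.

Let $P \subset X^{0}$ be an integer translate of one of these pieces, let $\omega \coloneqq \omega_{P}(\bu)$, and let $\Lambda a$ be the value of $\Phi$ on $P$.
Some $\z \in \overline{P}$ satisfies $|\ip{\bu}{\z} - a| \geq \omega/2$.
The set $\z + \frac{1}{4}(P - \z)$ lies in $P$ and has volume $4^{-n} \vol(P)$.
On this set we have $|\Phi - f| \geq \Lambda\omega/4 > \Lambda R/8$.
Summing over $P$ proves the theorem.
\end{proof}

The next example shows that, on a much smaller set, the error is not exponentially small at all.

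\begin{xmp}\label{xmp:corner}
Let $f(\x) \coloneqq \Lambda (x_{1} + \dots + x_{n})/\sqrt{n}$.
Then every $(Q,\delta)$-network satisfies
\begin{equation}\label{eq:corner}
    \nu\left( |\Phi - f| > \frac{\Lambda\delta}{6M\sqrt{n}} \right) \geq (3Mn)^{-n} \,.
\end{equation}
To see this, put $s(\x) \coloneqq M \sum_{i} x_{i}$ and consider the simplex where all $x_{i} > 0$ and $s < 1$.
Its volume is $M^{-n}/n! \geq (Mn)^{-n}$.
There $|\ip{\w}{\x}| < 1$ for all $\w \in Q^{n}$, so $\Phi$ is constant along each ray from the origin.
For a uniform point of the simplex, $s$ is independent of the ray and has density $ns^{n-1}$.
Any constant differs from $s$ by more than $1/6$ throughout $(0,1/3)$ or throughout $(2/3,1)$, and both intervals have probability at least $3^{-n}$.
The same argument applies at the corner of each unit cube, and \eqref{eq:corner} follows.
\end{xmp}

\section{Counting the hyperplanes near a random input}
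\label{sec:moments}

For $F \subseteq Q^{n}_{*}$ and $0 < \rho \leq 1$, we define
\begin{equation*}
    N_{F}(\x) \coloneqq \big| \{ \w \in F \,:\, \fr(\ip{\w}{\x}) < \rho \} \big| \,.
\end{equation*}
If $\x$ is uniform in the unit cube, $N_{F}$ has mean $\rho|F|$.
Its higher moments are governed by the linear dependencies among the weight vectors, so we study these first.
Throughout this section,
\begin{equation*}
    \kappa \coloneqq \frac{1}{200 \ln K} < \frac{1}{100} \qquad \text{and} \qquad n \geq \frac{4}{\kappa} \,.
\end{equation*}

\subsection{The span of random weight vectors}
Let $\W \in Q^{n \times r}$ have rank $r \geq 1$.
The weight vectors in its column space are described by
\begin{equation*}
    \cA \coloneqq \{ \ba \in \R^{r} \,:\, \W\ba \in Q^{n} \} \,, \qquad Z \coloneqq |\cA| \,.
\end{equation*}

\begin{dfn}
The vectors $\ba_{1}, \dots, \ba_{j} \in \R^{r}$ are \textbf{doubly independent} if the $j \times r$ matrix having them as rows contains two invertible $j \times j$ submatrices with disjoint sets of columns.
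We denote by $m = m(\W) \geq 0$ the largest size of a doubly independent family in $\cA$, and by $h = h(\W)$ the largest number of non-zero coordinates of a vector in $\cA$.
\end{dfn}

The use of disjoint bases in anti-concentration estimates goes back to Hal\'{a}sz \cite{Halasz}.
We use exactly two of them, which makes the next bound linear in $r$.
This is what produces the sharp factor $n$ in \eqref{eq:floor}.

\begin{lem}\label{th:structure}
We have $Z \leq rK^{3m+1}$.
Moreover, there is a set $T \subseteq \{1, \dots, r\}$ with $|T| \leq mh$ such that each $\ba \in \cA$ has at most one non-zero coordinate outside $T$.
\end{lem}
\begin{proof}
Let $\ba_{1}, \dots, \ba_{m} \in \cA$ be doubly independent, with column sets $J_{1}$ and $J_{2}$.
Let $U$ be their span and $T$ the union of their supports, so that $J \coloneqq J_{1} \cup J_{2} \subseteq T$.
(If $m = 0$, then $U = \{\mathbf{0}\}$ and these sets are empty.)

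Given $\ba \in \cA$ and $\ell \in \{1,2\}$, choose $\bu_{\ell} \in U$ such that $\ba - \bu_{\ell}$ vanishes on $J_{\ell}$.
Suppose that both differences have at least two non-zero coordinates outside $J$.
Then we can choose distinct $i_{1}, i_{2} \notin J$ with $(\ba - \bu_{\ell})_{i_{\ell}} \neq 0$.
The column sets $J_{\ell} \cup \{i_{\ell}\}$ show that $\ba_{1}, \dots, \ba_{m}, \ba$ are doubly independent, contrary to the definition of $m$.
Writing $\R^{J}$ for the vectors supported in $J$, we conclude that
\begin{equation*}
    \cA \subseteq \bigcup_{i=1}^{r} \big( U + \R^{J} + \R\be_{i} \big) \,.
\end{equation*}
This proves the second claim.
For the first, note that $\W$ maps each of these $r$ subspaces injectively onto a subspace of $\R^{n}$ of dimension $d \leq 3m+1$.
Such a subspace contains at most $K^{d}$ points of $Q^{n}$, since its points are determined by $d$ of their coordinates.
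\end{proof}

\begin{lem}\label{th:row}
Let $\A$ be a $j \times r$ matrix with doubly independent rows, and let $\y$ be uniform in $Q^{r}$.
Then $\Prob(\A\y \in Q^{j}) \leq (3/4)^{j/2}$.
\end{lem}
\begin{proof}
Write $Q = \{ q_{1} < \dots < q_{K} \}$ and fix $(a,b)$.
A solution $(a',b') \neq (a,b)$ of $q_{a'} + q_{b'} = q_{a} + q_{b}$ has $a' < a$ or $b' < b$, and it also has $a' > a$ or $b' > b$.
As $a'$ and $b'$ determine each other, there are at most $\min\{a+b-1, 2K+1-a-b\}$ solutions in all.
Summing over $(a,b)$, we find that the equation $y_{1} + y_{2} = y_{3} + y_{4}$ has at most $(2K^{3}+K)/3 \leq \frac{3}{4}K^{3}$ solutions in $Q$.

Let $\A_{1}, \A_{2}$ be the two invertible submatrices.
Counting pairs $(\y_{1}, \y_{2}) \in Q^{j} \times Q^{j}$, define
\begin{equation*}
    g(\z) \coloneqq \big| \{ \A_{1}\y_{1} + \A_{2}\y_{2} = \z \} \big| \,, \qquad
    d_{\ell}(\z) \coloneqq \big| \{ \A_{\ell}(\y_{1} - \y_{2}) = \z \} \big| \,.
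\end{equation*}
Since $\A_{\ell}$ is invertible, the previous paragraph gives $\sum_{\z} d_{\ell}(\z)^{2} \leq (\frac{3}{4}K^{3})^{j}$.
By the Cauchy--Schwarz inequality,
\begin{equation*}
    \sum_{\z} g(\z)^{2} = \sum_{\z} d_{1}(\z) d_{2}(\z) \leq \big( \tfrac{3}{4}K^{3} \big)^{j} \,.
\end{equation*}
Condition on the coordinates of $\y$ outside the two column sets.
The probability in question becomes $K^{-2j}$ times the sum of $g$ over a translate of $Q^{j}$.
By Cauchy--Schwarz again, this is at most $K^{-2j} K^{j/2} (\frac{3}{4}K^{3})^{j/2} = (3/4)^{j/2}$.
\end{proof}

We also need a special case of the Kolmogorov--Rogozin inequality \cite{Rogozin}.
If $u$ independent, finitely valued real random variables each take no value with probability above $1/2$, then their sum takes no value with probability above $C_{0}/\sqrt{u}$, where $C_{0}$ is an absolute constant.
Consequently, if $\ba$ has at least $u$ non-zero coordinates and $\y$ is uniform in $Q^{r}$,
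\begin{equation}\label{eq:rogozin}
    \Prob\big( \ip{\ba}{\y} \in Q \big) \leq C/\sqrt{u} \,.
\end{equation}
Below, $\E[Y; \mathcal{B}]$ denotes the integral of $Y$ over the event $\mathcal{B}$.

\begin{lem}\label{th:span}
Let $1 \leq r \leq \kappa n$ and $0 \leq s \leq \kappa n$.
Let $\W$ be uniform in $Q^{n \times r}$, and let $\cR$ be the event that it has rank $r$.
Then
\begin{align}
    \E[ Z^{s}; \cR ] &\leq C^{n} n^{s} \,, \label{eq:span_all} \\
    \E\big[ Z^{s}; \cR \cap \{ mh > n/\ln n \} \big] &\leq C^{n} n^{s} \, n^{-n/10} \,. \label{eq:span_rare}
\end{align}
\end{lem}
\begin{proof}
We expose the matrix by rows, following Odlyzko's approach \cite{Odlyzko}.
On $\cR$, some set $I$ of $r$ rows forms an invertible matrix $\W_{I}$, and there are at most $2^{n}$ choices for $I$.
Fix $I$ and condition on an invertible value of $\W_{I}$.
Then $\cA$ is contained in the fixed set $\W_{I}^{-1} Q^{r}$, which has $K^{r}$ elements.
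The other $n-r$ rows are independent and uniform, and each such row $\y$ satisfies $\ip{\ba}{\y} \in Q$ for all $\ba \in \cA$.
A union bound, with Lemma~\ref{th:row} or with \eqref{eq:rogozin}, gives
\begin{align}
    \Prob(\cR \cap \{ m = j \}) &\leq 2^{n} K^{rj} (3/4)^{j(n-r)/2} \,, \label{eq:tail_m} \\
    \Prob(\cR \cap \{ h \geq u \}) &\leq 2^{n} K^{r} \big( C/\sqrt{u} \big)^{n-r} \,. \label{eq:tail_h}
\end{align}

We have $K^{\kappa} = e^{1/200}$ and $K^{4\kappa} (3/4)^{0.99/2} < e^{-1/10}$.
So Lemma~\ref{th:structure} and \eqref{eq:tail_m} imply, for every $j \geq 0$,
\begin{equation*}
    \E[ Z^{s}; \cR \cap \{ m = j \} ]
    \leq 2^{n} (Kr)^{s} \Big( K^{3s+r} (3/4)^{(n-r)/2} \Big)^{j}
    \leq 3^{n} n^{s} e^{-jn/10} \,.
\end{equation*}
Summing over all $j$ proves \eqref{eq:span_all}.
Summing over $j > \ln n$ shows that the event $\{ m > \ln n \}$ contributes at most $C^{n} n^{s} n^{-n/10}$ to \eqref{eq:span_rare}.

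On the rest of the event in \eqref{eq:span_rare} we have $m \leq \ln n$ and $h > n/(\ln n)^{2}$.
There $Z^{s} \leq e^{n/200} n^{s} n^{3n/200}$ by Lemma~\ref{th:structure}.
By \eqref{eq:tail_h} and the inequality $\ln n \leq 4n^{1/4}$, this part has probability at most $C^{n} n^{-0.99n/4}$.
The product of the last two bounds is at most $C^{n} n^{s} n^{-n/10}$.
\end{proof}

\subsection{Moments of order proportional to the dimension}

\begin{thm}[Moment estimate]\label{th:moments}
Let $k$ be the largest even integer not exceeding $\kappa n$.
Let $1 \leq t \leq n$ and $tnK^{-n} \leq \rho \leq 1$.
Then, for every $F \subseteq Q^{n}_{*}$ and for $\x$ uniform in the unit cube,
\begin{equation}\label{eq:moments}
    \Big( \E\big[ (N_{F} - \rho|F|)^{k} \big] \Big)^{1/k} \leq \frac{C \rho K^{n}}{\sqrt{t}} \,.
\end{equation}
\end{thm}
\begin{proof}
\textit{Step 1: reduction to a counting problem.}
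Let $\psi_{\w}(\x)$ be equal to $1-\rho$ if $\fr(\ip{\w}{\x}) < \rho$, and to $-\rho$ otherwise.
Then
\begin{equation*}
    \E\big[ (N_{F} - \rho|F|)^{k} \big] = \sum_{\w_{1}, \dots, \w_{k} \in F} \E[ \psi_{\w_{1}} \cdots \psi_{\w_{k}} ] \,.
\end{equation*}
For integers $a_{i}$, the mean of $\exp(2\pi \mathrm{i} \sum_{i} a_{i} \ip{\w_{i}}{\x})$ vanishes unless $\sum_{i} a_{i}\w_{i} = \mathbf{0}$.
Hence, if $\w_{i}$ is not in the span of the other vectors, $\fr(\ip{\w_{i}}{\x})$ is uniform and independent of the family of the other fractional parts.
In that case the term is zero.
We call a tuple \emph{closed} if each of its vectors is in the span of the others; only closed tuples contribute.

For the same reason, linearly independent vectors give independent fractional parts.
Since $|\psi_{\w}| \leq 1$ and $\E|\psi_{\w}| \leq 2\rho$, a tuple of rank $r$ contributes at most $(2\rho)^{r}$.
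Writing $L_{r}$ for the number of closed $k$-tuples of rank $r$ in $Q^{n}_{*}$, we obtain
\begin{equation}\label{eq:by_rank}
    \E\big[ (N_{F} - \rho|F|)^{k} \big] \leq \sum_{r=1}^{k} (2\rho)^{r} L_{r} \,.
\end{equation}

\medskip
\textit{Step 2: counting the closed tuples.}
Put $s \coloneqq k-r$.
A tuple of rank $r$ is specified by the positions of a basis, by the matrix $\W$ having this basis as its columns, and by the $s$ coefficient vectors in $\cA$ of the remaining members.
If an index $i \leq r$ lies in the support of none of these $s$ vectors, the $i$-th column of $\W$ is not in the span of the other members.
So, for a closed tuple, the $s$ supports cover $\{1, \dots, r\}$.
By Lemma~\ref{th:structure}, this forces $r \leq mh + s$.
Therefore
\begin{equation*}
    L_{r} \leq 2^{k} K^{nr} \, \E\big[ Z^{s}; \cR \cap \{ mh \geq r-s \} \big] \leq C^{n} K^{nr} n^{s} \beta_{r}
\end{equation*}
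by Lemma~\ref{th:span}, where $\beta_{r} \coloneqq 1$ if $r-s \leq n/\ln n$, and $\beta_{r} \coloneqq n^{-n/10}$ otherwise.

\medskip
\textit{Step 3: summation.}
Let $\mu \coloneqq \rho K^{n}$, so that $n \leq \mu/t$.
The $r$-th term of \eqref{eq:by_rank} is at most
\begin{equation*}
    C^{n} \mu^{r} n^{s} \beta_{r} \leq C^{n} \mu^{k} t^{-s} \beta_{r} = C^{n} \left( \frac{\mu}{\sqrt{t}} \right)^{k} t^{(r-s)/2} \beta_{r} \,.
\end{equation*}
If $r-s \leq n/\ln n$, then $t^{(r-s)/2} \leq e^{n/2}$, because $1 \leq t \leq n$.
Otherwise, $t^{(r-s)/2} \beta_{r} \leq n^{k/2 - n/10} \leq 1$.
Hence the sum in \eqref{eq:by_rank} is at most $C^{n} (\mu/\sqrt{t})^{k}$.
Since $k \geq \kappa n/2$, taking $k$-th roots gives \eqref{eq:moments}.
\end{proof}

\begin{rmk}
When $n \leq \mu \leq n^{2}$ we may take $t = \mu/n$, and the right-hand side of \eqref{eq:moments} is of order $\sqrt{k\mu}$.
This is the order of the same quantity for a Poisson variable of mean $\mu$.
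\end{rmk}

\section{Three-layer QNNs attain the lower bound}
\label{sec:upper}

A cell is small if the hyperplanes close to one of its points block every direction.
We first reduce this property to $C^{n}$ counting conditions.

For $\w$ uniform in $Q^{n}$, the variable $\ip{\w}{\bv}$ is symmetric, with second moment at least $c\|\bv\|^{2}$ and fourth moment at most $C\|\bv\|^{4}$.
By the Paley--Zygmund inequality, there is $\alpha \in (0,1)$, depending only on $Q$, such that
\begin{equation}\label{eq:alpha}
    F_{\bv} \coloneqq \{ \w \in Q^{n} \,:\, \ip{\w}{\bv} \leq -2\alpha \} \quad \text{satisfies} \quad |F_{\bv}| \geq \alpha K^{n} \quad \text{whenever } \|\bv\| \geq \tfrac{1}{2} \,.
\end{equation}
We set
\begin{equation*}
    \eta \coloneqq \frac{\alpha^{3/2}}{2M} \,, \qquad
    \cV \coloneqq \Big\{ \bv \in \frac{\eta}{\sqrt{n}} \Z^{n} \,:\, \tfrac{1}{2} \leq \|\bv\| \leq \tfrac{3}{2} \Big\} \,.
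\end{equation*}
The open cubes of side $\eta/\sqrt{n}$ centred at the points of $\cV$ are disjoint and lie in a ball of radius $2$.
So $|\cV| \leq C^{n}$ by \eqref{eq:ball}.

\begin{dfn}
A non-empty set $\cH \subseteq Q^{n}_{*}$ is \textbf{balanced} if $|\cH \cap F_{\bv}| \geq \alpha |\cH|/9$ for all $\bv \in \cV$.
\end{dfn}

\begin{lem}\label{th:balanced}
If $\cH$ is balanced, then for every unit vector $\bu$ there is $\w \in \cH$ with $\ip{\w}{\bu} \leq -\alpha$.
\end{lem}
\begin{proof}
We use random rounding, as in \cite{Livshyts}.
Round the coordinates of $\bu$ independently to adjacent multiples of $\eta/\sqrt{n}$, in such a way that the resulting vector $\bv$ has mean $\bu$.
Then $\|\bv - \bu\| \leq \eta \leq 1/2$, so $\bv \in \cV$.
Each coordinate has variance at most $\eta^{2}/(4n)$, whence
\begin{equation*}
    \E \sum_{\w \in \cH} \ip{\w}{\bv - \bu}^{2} \leq |\cH| \frac{M^{2}\eta^{2}}{4} = \frac{\alpha^{3}}{16} |\cH| \,.
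\end{equation*}
If the conclusion failed, every $\w \in \cH \cap F_{\bv}$ would satisfy $\ip{\w}{\bv - \bu} < -\alpha$.
The sum would then be at least $\alpha^{3} |\cH|/9$ for every outcome, a contradiction.
\end{proof}

\begin{thm}[Approximation with quantized biases]\label{th:upper}
There are constants $c > 0$ and $C \geq 1$, depending only on $Q$, with the following property.
Let
\begin{equation}\label{eq:range}
    1 \leq t \leq n \qquad \text{and} \qquad C t\, \Lambda\delta\, nK^{-n} \leq \eps \leq \Lambda\delta \,.
\end{equation}
Then there are a set $E \subset X^{0}$ with $\nu(E) \leq (C/t)^{cn}$ and two $(Q,\delta)$-quantized layer maps $\ph^{1}, \ph^{2}$, having in total at most
\begin{equation}\label{eq:size}
    \left( \frac{C t\, \Lambda \sqrt{n}\, S}{\eps} \right)^{n}
\end{equation}
neurons, such that every $\Lambda$-Lipschitz map $f$ from $X^{0}$ to a Euclidean space admits a linear map $\ph^{3}$ with
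\begin{equation*}
    \big\| (\ph^{3} \circ \ph^{2} \circ \ph^{1})(\x) - f(\x) \big\| \leq \eps \,, \qquad \forall\, \x \in X^{0} \setminus E \,.
\end{equation*}
\end{thm}
\begin{proof}
If $C$ is large enough, \eqref{eq:range} cannot hold for $n < 4/\kappa$, so we may assume $n \geq 4/\kappa$.
Put $\rho \coloneqq \alpha\eps/\Lambda$ and $\mu \coloneqq \rho K^{n}$.
Provided $C \geq 1/\alpha$, we have $\rho < 1$ and $\mu \geq tn$, and Theorem~\ref{th:moments} applies.

\medskip
\textit{Step 1: most inputs have the expected counts.}
Let $\mathcal{F}$ consist of $Q^{n}_{*}$ and of the sets $F_{\bv}$ with $\bv \in \cV$.
It has at most $C^{n}$ members, each of size at least $\alpha K^{n}$ by \eqref{eq:alpha}.
We call $\x$ \emph{regular} if
\begin{equation*}
    \tfrac{1}{2} \rho|F| \leq N_{F}(\x) \leq \tfrac{3}{2} \rho|F| \,, \qquad \forall\, F \in \mathcal{F} \,.
\end{equation*}
This property is invariant under integer translations.
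By \eqref{eq:moments} and Markov's inequality, the inputs that are not regular have measure at most
\begin{equation*}
    |\mathcal{F}| \left( \frac{2C}{\alpha\sqrt{t}} \right)^{k} \leq C^{n} t^{-\kappa n/4} \,.
\end{equation*}

\medskip
\textit{Step 2: choice of the weight vectors.}
Form a set $G$ by keeping each vector of $Q^{n}_{*}$ independently with probability $q \coloneqq tn/\mu \leq 1$, and define
\begin{equation*}
    \cH(\x) \coloneqq \{ \w \in G \,:\, \fr(\ip{\w}{\x}) < \rho \} \,.
\end{equation*}
Fix a regular $\x$.
For $F \in \mathcal{F}$, the variable $|\cH(\x) \cap F|$ is binomial, with mean $qN_{F}(\x) \geq \alpha tn/2$.
By Chernoff's inequality, it differs from its mean by more than half the mean with probability at most $2e^{-\alpha tn/24} \leq 2t^{-\alpha n/24}$.
If this happens for no $F \in \mathcal{F}$, then
\begin{equation*}
    |\cH(\x)| \leq \tfrac{9}{4} tn \qquad \text{and} \qquad |\cH(\x) \cap F_{\bv}| \geq \tfrac{1}{4} \alpha tn \,, \quad \forall\, \bv \in \cV \,,
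\end{equation*}
so $\cH(\x)$ is balanced.

Let $E$ be the set of $\x \in X^{0}$ that lie in no $G$-cell or for which $\cH(\x)$ is not balanced.
By Step~1 and Fubini's theorem, the expectation of $\nu(E)$ over $G$ is at most $C^{n} t^{-cn}$.
The expectation of $|G|$ is at most $tn/\rho$.
Applying Markov's inequality to both quantities, we can fix $G$ with
\begin{equation*}
    \nu(E) \leq (C/t)^{cn} \,, \qquad |G| \leq 3tn/\rho \,.
\end{equation*}

\medskip
\textit{Step 3: the cells are small.}
Let $\x \in X^{0} \setminus E$, and let $\y \neq \x$ lie in the same $G$-cell.
Lemma~\ref{th:balanced} provides $\w \in \cH(\x)$ with $\ip{\w}{\y - \x} \leq -\alpha \|\y - \x\|$.
On the other hand, $\ip{\w}{\y} > \lfloor \ip{\w}{\x} \rfloor > \ip{\w}{\x} - \rho$.
Hence
\begin{equation}\label{eq:small_cell}
    \|\y - \x\| < \rho/\alpha = \eps/\Lambda \,.
\end{equation}

\medskip
\textit{Step 4: the network.}
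For each $G$-cell $P$ that meets $X^{0}$, choose $\x_{P} \in P \cap X^{0}$ and assign the output $f(\x_{P})$ to the code of $P$.
By \eqref{eq:small_cell}, the network of Lemma~\ref{th:realisation} has error at most $\eps$ outside $E$.
Its first layer has at most $9Mtn^{2}S/\rho$ neurons.
By Lemma~\ref{th:count}, applied in each of the $S^{n}$ unit cubes, its second layer has at most $(4eMt\sqrt{n}\,S/\rho)^{n}$ neurons.
Since $t\sqrt{n}\,S/\rho \geq 1$ and $n^{3/2} \leq 3^{n}$, the sum of these numbers is bounded by \eqref{eq:size}.
\end{proof}

\begin{rmk}
For constant $t$, the estimate \eqref{eq:size} is at most \eqref{eq:original_size} with $\eps$ divided by a constant.
As in \cite{LS}, the hidden layers do not depend on $f$.
The step of the biases, however, may now be of order $\eps K^{n}/(\Lambda n)$ instead of $\eps/(\Lambda\sqrt{n})$.
Moreover, a large constant $t$ gives $\nu(E) \leq e^{-\gamma n}$ for any prescribed $\gamma$.
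So $E$ is also exponentially unlikely under every input distribution whose density with respect to $\nu$ is at most $e^{\gamma n/2}$.
\end{rmk}

We now combine the upper and lower bounds.
The best error when a fraction $\beta$ of the inputs can be discarded is
\begin{equation*}
    \cE(\beta) \coloneqq \sup_{f} \, \inf_{\Phi} \, \inf \big\{ \eps > 0 \,:\, \nu(|\Phi - f| > \eps) \leq \beta \big\} \,,
\end{equation*}
where $f$ ranges over the real $\Lambda$-Lipschitz functions and $\Phi$ over all $(Q,\delta)$-networks.

\begin{cor}\label{cor:main}
For every $\gamma \geq 3$ there is $C_{\gamma}$, depending only on $Q$ and $\gamma$, such that for all $n \geq 1$
\begin{equation*}
    \frac{1}{400M} \, \Lambda\delta\, nK^{-n} \leq \cE(e^{-\gamma n}) \leq C_{\gamma} \, \Lambda\delta\, nK^{-n} \,.
\end{equation*}
Furthermore, $\cE(n^{-cn}) \leq C \Lambda\delta\, n^{2} K^{-n}$, whereas $\cE(\beta) \geq \Lambda\delta/(6M\sqrt{n})$ for $\beta < (3Mn)^{-n}$.
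\end{cor}
\begin{proof}
The lower bounds follow from Theorem~\ref{th:lower}, since $4^{-n-1} > e^{-3n}$, and from Example~\ref{xmp:corner}.
For the upper bounds, let $c_{1}, C_{1}$ be the constants of Theorem~\ref{th:upper}.
We apply that theorem with the least admissible $\eps$, taking $t = C_{1} e^{\gamma/c_{1}}$ in the first case and $t = n$ in the second.
For all large $n$, condition \eqref{eq:range} holds and $(C_{1}/n)^{c_{1}n} \leq n^{-c_{1}n/2}$.
The finitely many remaining dimensions are covered by Proposition~\ref{th:uniform}, after enlarging the constants.
\end{proof}

Finally, we measure the error on the whole domain.
Let $\cE_{p} \coloneqq \sup_{f} \inf_{\Phi} \|\Phi - f\|_{L^{p}(\nu)}$, where $f$ now ranges over the $\Lambda$-Lipschitz maps into Euclidean spaces of any dimension.

\begin{cor}\label{cor:Lp}
For $1 \leq p \leq c \ln n$ we have
\begin{equation*}
    \frac{1}{90M} \, \Lambda\delta\, nK^{-n} \leq \cE_{p} \leq C \, \Lambda\delta\, nK^{-n} \,.
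\end{equation*}
\end{cor}
\begin{proof}
Take $f(\x) = \Lambda\x$, and let $V$ and $R$ be as in \eqref{eq:radius}.
In each unit cube, a network takes at most $V$ values outside a null set.
So $\nu(\|\Phi - f\| \leq \Lambda R) \leq V \vol(B_{R}) \leq 1/2$, which gives the lower bound.

For the upper bound, let $D(\x)$ be the supremum of the distances from $\x$ to the points of its $Q^{n}_{*}$-cell.
Lemma~\ref{th:realisation} gives $\cE_{p} \leq \Lambda \|D\|_{L^{p}(\nu)}$, and $D \leq 1$ by \eqref{eq:trivial_diameter}.
With $c_{1}, C_{1}$ as above, put $\tau \coloneqq D/(C_{1} nK^{-n})$.
Each $Q^{n}_{*}$-cell lies in a $G$-cell, so \eqref{eq:small_cell} implies
\begin{equation*}
    \nu(\tau > t) \leq (C_{1}/t)^{c_{1}n} \,, \qquad 1 \leq t \leq n \,.
\end{equation*}
(If $C_{1} tnK^{-n} > 1$, the left-hand side is zero.)
For $p \leq c_{1}n/2$, integrating this bound gives $\int \min\{\tau, n\}^{p} \, d\nu \leq 2C_{1}^{p}$.
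Hence
\begin{equation*}
    \|D\|_{L^{p}(\nu)} \leq 2C_{1}^{2} \, nK^{-n} + (C_{1}/n)^{c_{1}n/p} \,.
\end{equation*}
The last term is at most $K^{-n}$ if $n \geq C_{1}^{2}$ and $p \leq c_{1} \ln n/(2 \ln K)$.
For $c$ small enough, all three conditions follow from $1 \leq p \leq c \ln n$.
\end{proof}

\begin{rmk}\label{rmk:Lp}
The range of $p$ is optimal up to the value of $c$.
Indeed, for fixed $a > 1$ and $p \geq a \log_{K} n$, inequality \eqref{eq:corner} gives $\cE_{p} \geq \Lambda\delta K^{-n/a - o(n)}$.
If only real-valued targets are allowed, the upper bound in Corollary~\ref{cor:Lp} still holds.
For $p \geq 2$, the lower bound holds for one of the coordinate functions after division by $\sqrt{n}$.
\end{rmk}

\section{Conclusions}
\label{sec:conclusions}

We have determined how much of the expressivity theorem of \cite{LS} depends on its real biases.
With $K$ weight levels and biases in $\delta\Z$, the answer has three parts.
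\begin{enumerate}
    \item The best uniform error is exactly $\Lambda\delta/(2M)$ (Proposition~\ref{th:uniform}).
    \item Outside an exponentially small set, the best error has order $\Lambda\delta\, nK^{-n}$.
        No choice of width or depth improves on it (Theorem~\ref{th:lower}), and three layers attain it (Theorem~\ref{th:upper}).
        The same order holds in $L^{p}$ for vector-valued maps and $p \leq c \ln n$.
    \item At the cost of a further factor $n$ in the error, the discarded set can be reduced to measure $n^{-cn}$.
        Below measure $(3Mn)^{-n}$, the exponential gain is lost (Corollary~\ref{cor:main}).
\end{enumerate}
These results treat the inputs as exact real numbers, and the constants in the upper bounds depend on $Q$.
We leave two questions open.
The first is to close the gap of $\sqrt{n}$ for real-valued targets in $L^{p}$ (Remark~\ref{rmk:Lp}).
The second concerns the range of the biases, which in our first layer reaches $nMS$.
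If the biases are confined to $Q$ itself, our lower bounds on the unit cube still apply, with $\delta = 1$, but we have not determined the sharp order in that case.

\end{document}
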